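# Language Preservation in Deterministic Parametric Timed Automata: Decidable with One Parameter, Undecidable with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a parametric timed automaton (PTA) and a reference valuation, the language-preservation problem asks whether some other valuation yields the same untimed language. We study it for deterministic PTA, which have at most one edge per location and action. For these, the problem is decidable with one unbounded parameter, rational or integer, and any number of clocks. It is undecidable with two parameters and four clocks. With one parametric clock, additional non-parametric clocks and arbitrarily many parameters, it is decidable for integer parameters and undecidable for rational ones. If every clock tested against an upper bound is also bounded by the current invariant, then the valuations with the same finite words form a computable finite union of polyhedra, for any number of clocks and parameters. In particular, given a timing under which a time Petri net is bounded, one can compute all timings with the same firing sequences.

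## 1. Introduction

**Timed Automata.** The order in which a timed automaton [AD94] can perform its actions depends on the constants in its guards. A designer who has validated one choice of constants would like to know which other choices allow exactly the same sequences of actions. Work on robustness addresses this question for a small uniform enlargement of all guards, in timed automata [San11] and in time Petri nets [AHJR16].

**Parametric Timed Automata.** The general question concerns parametric timed automata (PTA) [AHV93]. Their reachability problem is undecidable with three clocks and one parameter [BBLS15], and with two clocks and two integer parameters [TW26]. The *inverse method* [ACEF09] computes valuations that behave like a reference valuation, and it has been adapted to time Petri nets [APP13]. It need not terminate. A terminating variant exists for bounded parameter domains, with completeness guaranteed at integer points [ALR23].

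André, Lime and Markey [ALM20] proved that language and trace preservation are undecidable. They also gave a version of the inverse method that is complete for *deterministic* PTA whenever it terminates. Their reductions hide a counter machine behind edges with equal labels, so they do not apply to the class on which that procedure is complete. Within this class they proved decidability for a single clock, and for a single integer parameter used only in lower bounds or only in upper bounds.

**Our Contributions.** We prove the following for deterministic PTA, in the sense of [ALM20]. Parameters are never assumed to be bounded.

1. With one parameter and any number of clocks, the set of language-preserving valuations is computable, and language and trace preservation are decidable (Theorem 5.4). With two parameters and four clocks, both problems are undecidable (Theorem 3.1). Both statements hold for rational and for integer parameters.
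2. If every clock tested against an upper bound is also bounded by the current invariant, the valuations preserving the finite words form a computable finite union of polyhedra (Theorem 5.2). This gives exact, terminating synthesis of firing-sequence-preserving timings for time Petri nets that are bounded at the reference valuation (Corollary 5.3).
3. With one parametric clock and any number of other clocks and parameters, both problems are decidable for integer parameters (Theorem 5.6) and undecidable for rational ones (Theorem 3.3).

Items 1 and 3 hold whether the language consists of all finite words or of the words of maximal runs. Item 3 answers a question from the conclusion of [ALM20]. Section 3 answers two more: trace preservation is undecidable with a fixed number of clocks and no diagonal constraints, and it is undecidable for parametric event-recording automata (see also [AL18]).

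The positive results have a common source. A language-preserving valuation must keep a whole regular set of paths feasible. We show that under this condition the clock valuations reached along those paths can be computed symbolically, up to a simulation (Theorem 4.3). Only a final stretch of each run then needs further analysis.

We borrow several ideas. Timing constraints are read by finite automata as in [AGK16], and the simulation is in the spirit of [BBLP06]. Limitedness was applied to timed automata in [AKY10], and our search for a finite basis follows [VJ85]. The reductions use a conserved sum, as for lossy counter machines [Sch10], divisibility by loops [AHV93], and Robinson's definition of squaring by least common multiples [Rob49].

**Outline.** Section 2 fixes the definitions. Section 3 contains the undecidability results. Section 4 develops the synthesis procedure, and Section 5 applies it to three subclasses. Section 6 concludes.

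## 2. Definitions

### 2.1. Constraints

Let $X$ be a finite nonempty set of clocks and $P$ a finite set of parameters. Clock valuations $w$ range over $\mathbb R_{\ge0}^X$ and parameter valuations $v$ over $\mathbb Q_{\ge0}^P$. A *term* is an affine function of the parameters with rational coefficients. We write $\tau$ for $\tau(v)$ when $v$ is clear.

An *atom* has the form $x\bowtie\tau$ or $0\bowtie\tau$, where ${\bowtie}\in\{<,\le,\ge,>\}$ and $\tau$ has integer coefficients. We call $\tau$ its *bound*. A *constraint* is a conjunction of atoms, and an equality abbreviates two atoms. The symbol $\prec$ stands for $<$ or $\le$.

A *polyhedron* is a set of parameter valuations defined by finitely many rational linear inequalities, strict or not. By quantifier elimination, a formula of real linear arithmetic defines a computable finite union of polyhedra.

*Mixed linear arithmetic* is the first-order theory of $(\mathbb R,\mathbb Z,+,<,1)$. It is decidable, each nonempty definable set has a rational point, and the definable subsets of $\mathbb N^k$ are effectively semilinear [Wei99].

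Let $u$ be a term that is positive on a polyhedron $D$. Consider a relation between $v\in D$ and some real quantities, such as clock values and durations. We call it *$u$-definable on $D$* if we can compute a formula of mixed linear arithmetic expressing it in terms of $1/u$, the ratios $v(p)/u$, and the quantities divided by $u$. Linear inequalities are $u$-definable. The notion is closed under Boolean operations and under quantification over the real quantities.

### 2.2. Syntax of Parametric Timed Automata

A PTA has a finite set of locations, an initial location, a constraint $I(\ell)$ called the *invariant* of each location $\ell$, and a finite set of edges. An edge has a source, a target, an action, a constraint called its guard, and a set of clocks to reset.

As in [ALM20], a PTA is *deterministic* if no two edges have the same source and the same action. A clock is *parametric* if it is compared with a non-constant bound.

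The *full guard* of an edge from $\ell$ to $\ell'$ is the conjunction of its guard, of $I(\ell)$, and of $I(\ell')$ with the reset clocks replaced by $0$. We consider only valuations $v$ for which the initial invariant holds when all clocks are $0$. These form a polyhedron.

### 2.3. Semantics of Parametric Timed Automata

Fix $v$. A *step* from a configuration $(\ell,w)$ consists of a delay $d\ge0$ followed by an edge from $\ell$ whose full guard holds in $w+d$; the resets of that edge are then applied. A configuration with no step is a *deadlock*. A *run* is a sequence of steps. Unless stated otherwise, it starts in the initial location with all clocks at $0$. It is *maximal* if it is infinite or ends in a deadlock.

A *path* is a finite sequence of consecutive edges from the initial location. It is *feasible* if some run follows it. Let $\mathrm{Paths}(v)$ be the set of feasible paths, and $\mathrm{Dead}(v)$ the set of paths along which some run ends in a deadlock. Both are regular and computable from the region automaton [AD94].

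Suppose that $B>0$ exceeds the absolute value of every bound. Replacing each delay larger than $B$ by $B$ yields a run along the same path, since a clock value that changes remains at least $B$. We call this *truncating* the run.

### 2.4. Constraint Graphs

Let $\pi=e_1\cdots e_n$ be a path. Write $t_0=0$ and let $t_i$ be the time of $e_i$. Let $r_i(x)$ be the last position $k\le i$ at which $x$ is reset, or $0$ if there is none, and let $r(x)=r_n(x)$. We add a symbol $x_0$ with $r(x_0)=n$ and value $0$, and put $X_0=X\cup\{x_0\}$.

The graph $G_\pi$ has vertices $0,\dots,n$. An arc $a\to b$ labelled $(\tau,\prec)$ stands for $t_b-t_a\prec\tau$, and $\tau$ is its *weight*. The edge $e_i$ *creates* the following arcs:

- $i\to i-1$, labelled $(0,\le)$;
- $r_{i-1}(x)\to i$, labelled $(\tau,\prec)$, for each atom $x\prec\tau$ of its full guard;
- $i\to r_{i-1}(x)$, labelled $(-\tau,\prec)$, for each atom $\tau\prec x$;
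- a self-loop at $i$ for each clock-free atom.

A *chain* is a simple directed path in $G_\pi$, possibly empty, and a *circuit* is a simple cycle. The label of a chain or circuit is $(\tau,\prec)$, where $\tau$ is the total weight and $\prec$ is strict if some arc is strict. The *inequality* of a chain from $r(x)$ to $r(y)$ is $w(x)-w(y)\prec\tau$. It holds at the end of every run along $\pi$.

**Lemma 2.1.**

1. *The path $\pi$ is feasible iff $0\prec\tau$ for the label $(\tau,\prec)$ of every circuit.*
2. *Let $\pi$ be feasible, let $x_0\in U\subseteq O\subseteq X_0$, and let $w\in\mathbb R_{\ge0}^O$ with $w(x_0)=0$. Some run along $\pi$ ends in a valuation $w'$ with $w'=w$ on $U$ and $w'\ge w$ on $O$ iff $w$ satisfies the inequalities of all chains from $r(x)$ to $r(y)$ with $x\in O$ and $y\in U$.*

*Proof.* Item 1 is the usual criterion for difference constraints.

For item 2, express the requirements on $w'$ by new non-strict arcs: $n\to r(x)$ of weight $-w(x)$ for $x\in O$, and $r(y)\to n$ of weight $w(y)$ for $y\in U$. A circuit using a new arc passes through $n$ exactly once. It therefore consists of at most one new arc leaving $n$, a chain from some $r(x)$ to some $r(y)$, and at most one new arc entering $n$. A missing arc corresponds to $x=x_0$ or $y=x_0$. The criterion of item 1 gives the stated inequalities. ∎

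We call the runs of finite automata *computations*.

**Lemma 2.2.** *Let $S$ be a regular set of paths. One can build a finite automaton, with transitions weighted by terms, whose accepting computations describe exactly the pairs of a path $\pi\in S$ and a circuit of $G_\pi$. The computation has the weight of the circuit, and its last state determines the strictness. The same holds for chains from $r(x)$ to $r(y)$, with the last state also determining $x$ and $y$.*

*Proof.* Decorate each letter $e_i$ with a subset of the arcs it creates, and give the decorated letter their total weight. The endpoints of these arcs are first-order definable in the word. Hence the statement that the selected arcs form a circuit, or a chain from $r(x)$ to $r(y)$, of a given strictness is expressible in monadic second-order logic. Apply the Büchi–Elgot–Trakhtenbrot theorem and take a disjoint union over the finitely many cases. ∎

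### 2.5. Problems

Both definitions of the language in [ALM20] are covered. Let $L_{\rm fin}(v)$ be the set of action sequences of finite runs, and $L_{\max}(v)$ that of maximal runs.

**Definition 2.3.** Given a PTA and a valuation $v_0$, the *class* $[v_0]_{\rm fin}$ is the set of valuations $v$ with $L_{\rm fin}(v)=L_{\rm fin}(v_0)$. The class $[v_0]_{\max}$ is defined likewise. The *language-preservation problem* asks whether the class contains some $v\ne v_0$. Its *robust* version asks whether the class contains all rational points of the segment from $v_0$ to some $v\neq v_0$.

The trace-preservation problems also record locations. In a deterministic PTA, words, traces and paths determine each other, so every result below applies to traces as well.

**Lemma 2.4.** *In a deterministic PTA, $v\in[v_0]_{\rm fin}$ iff $\mathrm{Paths}(v)=\mathrm{Paths}(v_0)$. Moreover, $v\in[v_0]_{\max}$ iff in addition $\mathrm{Dead}(v)=\mathrm{Dead}(v_0)$.*

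*Proof.* The first claim is immediate. The finite words of $L_{\max}(v)$ correspond to $\mathrm{Dead}(v)$, and its finite prefixes correspond to $\mathrm{Paths}(v)$. By König's lemma in the region automaton, an infinite word has a run iff all its prefixes do. ∎

## 3. Undecidability of the Preservation Problems for Deterministic PTA

The automata of this section have no invariants, and each edge has its own action. Every location has an unguarded edge to a sink, which carries an unguarded loop. There are therefore no deadlocks, and the two classes of Definition 2.3 coincide.

Certain edges into the sink are called *alarms*. An alarm is feasible if it lies on a feasible path. No alarm will be feasible under the reference valuation.

### 3.1. Undecidability with Two Parameters

**Theorem 3.1.** *Language and trace preservation are undecidable for deterministic PTA with two parameters and four clocks, for both rational and integer parameters.*

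*Proof.* We reduce from the halting problem of a deterministic two-counter machine $\mathcal M$ started with zero counters [Min67]. The parameters are $p$ and $q$, and the reference valuation is $p=q=0$. The clocks are $y_0,y_1,y_2$ and $z$, and $z$ is never reset. Unguarded edges without resets lead from the initial location to three branches.

**Restricting the valuations.** We use three alarms.

- Alarm $\alpha_1$ leaves the initial location with guard $z=q\wedge z<p$. It is feasible iff $q<p$.
- The first branch has a loop with guard $y_0=p$, resetting $y_0$. Its alarm $\alpha_2$ has guard $0<y_0<p\wedge z=q$. It is feasible iff $kp<q<(k+1)p$ for some integer $k\ge0$.
- The second branch has a loop with guard $p\le y_0\le p+6$, resetting $y_0$. Its alarm $\alpha_3$ has guard $p<y_0\le p+6\wedge z=q$. It is feasible iff $kp<q\le k(p+6)$ for some integer $k\ge1$.

Thus all three are infeasible exactly at $(0,0)$ and at the valuations with

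$$q=np,\qquad p>6(n-1),\qquad\text{for some integer } n\ge1. \tag{1}$$

**Scripts.** A *script* is a sequence of moves with three parts. It follows the control graph of $\mathcal M$ from the initial state for any number of steps, then performs any number of decrements, and ends with one or two idle moves. Scripts form a regular language.

Each move has a counter update $(\Delta_1,\Delta_2)$. A move taking the zero branch of a test on counter $k$ has update $0$ and is *marked* $k$. Let $(c_1^i,c_2^i)$ be the sum of the first $i$ updates. The script is *correct* if these sums are nonnegative, $c_k^i=0$ whenever move $i$ is marked $k$, and the last sum is zero.

Let $h(m)$ be $m$ plus the sum of the counters after $m$ steps of $\mathcal M$. The lengths of correct scripts are the numbers $h(m)+1$ and $h(m)+2$. We have $h(0)=0$, $m\le h(m)\le 2m$ and $h(m+1)\le h(m)+2$. Hence, if $\mathcal M$ does not halt, every $n\ge1$ is the length of a correct script. If $\mathcal M$ halts, these lengths are bounded.

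**The third branch.** Take a finite automaton for scripts and replace each move by a *round* of three consecutive edges, numbered $0,1,2$. Put

$$\delta_0=-2\Delta_1-\Delta_2,\qquad \delta_1=\Delta_1-\Delta_2,\qquad \delta_2=\Delta_1+2\Delta_2 .$$

Then $\delta_0+\delta_1+\delta_2=0$, $\delta_k-\delta_{k-1}=3\Delta_k$ for $k=1,2$, and $|\delta_k|\le2$.

Edge $k$ has guard $y_k\ge p+\delta_k$ and resets $y_k$. Edge $0$ also requires $y_0\le p+6$. If the move is marked $k$, edge $k$ also requires $y_{k-1}\le0$. At the end of a script there is an alarm $\alpha_4$ with guard $y_0\le0\wedge z=q\wedge z>0$.

Every alarm-free path is feasible under every valuation. This is clear in the first two branches. In the third, take all edges of round $i$ at time $i(p+2)$. No alarm is feasible at $(0,0)$, so the class of $(0,0)$ consists of the valuations with no feasible alarm.

**Claim.** *Under (1), $\alpha_4$ is feasible iff some correct script has length $n$.*

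Suppose that $\alpha_4$ is taken after $N$ rounds. Let $T_k^i$ be the time of edge $k$ in round $i$, with $T_k^0=0$. The guard of $\alpha_4$ gives $T_0^N=T_1^N=T_2^N=q$. Adding all $3N$ lower bounds gives $3q\ge3Np$, and the upper bounds on $y_0$ give $q\le N(p+6)$.

Since $\alpha_3$ is infeasible, $q=Np$. So $N=n$, and every lower bound is met with equality. It follows that $T_k^i-T_{k-1}^i=3c_k^i$. This difference is nonnegative, is zero in rounds marked $k$, and is zero in the last round. The script is therefore correct.

Conversely, take a correct script of length $n$ and meet every lower bound with equality. Again $T_k^i-T_{k-1}^i=3c_k^i$, so the edges of each round are in order and the zero tests succeed. Consecutive rounds are in order because

$$T_0^i-T_2^{i-1}=p+\delta_0-3(c_1^{i-1}+c_2^{i-1})\ge0 .$$

For $n=1$ this holds since the only move is idle. For $n\ge2$ it follows from $p>6(n-1)\ge 3(n-1)+2$. Finally, the three times $T_k^n$ are equal and sum to $3np$, so $\alpha_4$ can be taken. This proves the claim.

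If $\mathcal M$ does not halt, the class is therefore $\{(0,0)\}$. If $\mathcal M$ halts, the class contains $(p,q)=(6n,6n^2)$ for all large $n$. ∎

In particular, no algorithm can return the class of a deterministic PTA in a formalism where being a singleton is decidable.

**Corollary 3.2.**

1. *Trace preservation is undecidable for deterministic parametric event-recording automata with two parameters, where a bound is a constant or a parameter plus a constant.*
2. *The robust preservation problems are undecidable for deterministic PTA with three rational parameters and four clocks.*

*Proof.* (1) In an event-recording automaton each action resets its own clock. Relabel the edges resetting $y_k$ with a common action $a_k$. To keep determinism, precede each of them by an unguarded edge with a fresh action. The clock $z$ belongs to an action that never occurs.

(2) Replace each additive constant $c$ in a bound by $cu$, where $u$ is a new parameter. Add alarms that are feasible exactly when $u=0<p+q$ or $p+q=0<u$, and take the origin as reference. Alarm-free paths remain feasible everywhere, and no alarm is feasible at the origin. For $u>0$ the new automaton, apart from the new alarms, behaves like the old one at $(p/u,q/u)$. So the class contains a ray if $\mathcal M$ halts, and only the origin otherwise. ∎

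### 3.2. Undecidability with Two Clocks

**Theorem 3.3.** *Language and trace preservation are undecidable for deterministic PTA with two clocks and arbitrarily many parameters, rational or integer. For rational parameters this holds even if only one of the two clocks is parametric.*

*Proof.* We reduce from Hilbert's tenth problem over $\mathbb N$ [Mat93]. Given an integer polynomial $F(n_1,\dots,n_k)$, consider

$$(n_0+\dots+n_k)\big((n_0-1)^2+F^2\big)=0 .$$

This equation has the zero solution, and it has another one iff $F$ has a root. By adding uniquely determined unknowns over $\mathbb N$, we turn it into a system of linear equations and equations $m=(n+1)(n+2)$. This is possible because squaring and addition define multiplication. The unknowns become parameters, and the reference valuation is the extension of the zero solution.

Linear conditions are enforced by clock-free alarms. For $a>0$, a branch with a loop $y=a$ resetting $y$, and an alarm $0<y<a\wedge z=b$, forces $b$ to be a multiple of $a$. With $a=1$ this makes every parameter an integer.

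For an equation $m=(n+1)(n+2)$, we first force $m$ to be a positive multiple of both $n+1$ and $n+2$. Then $m=\kappa(n+1)(n+2)$ with $\kappa\ge1$. A further branch waits $n+1$ one or more times, then $n+2$ one or more times, and ends with an alarm $y=0\wedge z=m$. This alarm is feasible iff $m=i(n+1)+j(n+2)$ for some $i,j\ge1$. Such a representation forces $(n+2)\mid i$ and $(n+1)\mid j$, so it exists iff $\kappa\ge2$.

All alarm-free paths are feasible under every valuation. Hence the class is exactly the solution set of the system.

For the last statement, add a parameter $u$ and replace each additive constant $c$ by $cu$. Enforce by alarms that $u>0$ and that all parameters, including $u$, sum to $1$. In each branch testing $z=b$, the bound $b$ is a single parameter. Start that branch with an edge $y=1-b$ resetting $y$, and test $z=1$ instead. Now $z$ is non-parametric, and division by $u$ is a bijection from the class to the solution set. ∎

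## 4. A Procedure for the Preservation Synthesis

Fix a deterministic PTA and a reference valuation $v_0$. Let $R=\mathrm{Paths}(v_0)$ and $R_0=\mathrm{Dead}(v_0)$, and let

$$K=\{v : R\subseteq \mathrm{Paths}(v)\}.$$

### 4.1. Decomposing the Class

**Lemma 4.1.** *The set $K$ is a computable polyhedron.*

*Proof.* Take the circuit automaton of Lemma 2.2 for $R$, and delete the states that lie on no accepting computation. By Lemma 2.1, $v\in K$ iff $0\prec\tau$ for the label $(\tau,\prec)$ of every accepting computation.

This holds iff it holds for the accepting computations without a repeated state, and every simple cycle of the automaton has nonnegative weight. Indeed, a negative cycle could be pumped, while erasing a nonnegative cycle keeps the last state and does not increase the weight. These are finitely many linear conditions. ∎

A *test* $Y$ at a location $\ell$ is one of the following conditions on $w$: that a given edge from $\ell$ can be taken after some delay, or that $(\ell,w)$ is a deadlock. Tests are expressible in real linear arithmetic over $(v,w)$. For a regular set $S\subseteq R$ of paths ending in $\ell$, define

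$$\begin{aligned}
\mathrm{Hit}(S,Y)&=\{v\in K:\text{for some }\pi\in S,\text{ some run along }\pi\text{ ends in }Y\},\\
\mathrm{Miss}(S,Y)&=\{v\in K:\text{for some }\pi\in S,\text{ no run along }\pi\text{ ends in }Y\}.
\end{aligned}$$

**Lemma 4.2.** *The class $[v_0]_{\rm fin}$ is obtained from $K$ by removing finitely many sets $\mathrm{Hit}(S,Y)$ with edge tests. The class $[v_0]_{\max}$ is obtained by also removing finitely many sets $\mathrm{Hit}(S,Y)$ and $\mathrm{Miss}(S,Y)$ with deadlock tests. All the pairs $(S,Y)$ are computable.*

*Proof.* We use Lemma 2.4. A shortest feasible path outside $R$ has the form $\pi e$ with $\pi\in R$. So for each edge $e$ we remove the Hit set of its test, with $S=\{\pi\in R:\pi e\text{ is a path outside }R\}$. For each deadlock test, we remove the Hit set of $R\setminus R_0$ and the Miss set of $R_0$, both restricted to the paths ending in the right location. ∎

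### 4.2. Accelerating a Regular Set of Paths

For $U\subseteq X$, let $Z_\pi^U(v)$ be the set of clock valuations $w$ such that some run along $\pi$ ends in a valuation $w'\ge w$ that agrees with $w$ on $U$.

Call $v$ *$(S,U)$-bounded* if there is a number $b$ with the following property: for every $\pi\in S$ and every $y\in U\cup\{x_0\}$, some run along $\pi$ ends with $y\le b$. In particular, all paths of $S$ are then feasible.

**Theorem 4.3.** *Given a regular set $S$ of paths and $U\subseteq X$, one can compute a formula $\varphi$ of real linear arithmetic such that, for every $(S,U)$-bounded $v$ and every clock valuation $w$,*

$$\varphi(v,w)\iff w\in\bigcup_{\pi\in S}Z^U_\pi(v).$$

We use Hashiguchi's theorem [Has82]. A finite automaton with transition costs in $\{0,1\}$ is *limited* if, for some $N$, every accepted word has an accepting computation of cost at most $N$. The theorem states that limitedness is decidable.

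*Proof.* Take the automaton of Lemma 2.2 for the chains from $r(x)$ to $r(y)$ with $x\in X_0$ and $y\in U\cup\{x_0\}$. Delete its useless states.

If $v$ is $(S,U)$-bounded, each such chain has weight at least $-b$. By pumping, every cycle of the automaton has nonnegative weight. We treat separately each possible set $\{\gamma_1,\dots,\gamma_m\}$ of simple cycles of positive weight. Each case is a linear condition on $v$, and $\varphi$ will be the disjunction over the cases.

**Outcomes.** Read an accepting computation from left to right, and erase each cycle as soon as it closes. What remains is one of finitely many accepting computations $f$ without a repeated state. Let $\mathbf n\in\mathbb N^m$ count the erased copies of $\gamma_1,\dots,\gamma_m$. We call $(f,\mathbf n)$ the *outcome*. A finite automaton can carry out the erasure by storing the unerased part, and each of its transitions increments at most one coordinate of $\mathbf n$.

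Let $\Omega$ be the set of all pairs $(f,\mathbf n)$. Order the pairs with the same $f$ componentwise, and write ${\uparrow}$ for upward closure. Let $\mathrm{Out}(\pi)$ be the set of outcomes of the computations on $\pi$. Each element of $\Omega$ determines an inequality

$$w(x)-w(y)\ \prec\ \mathrm{weight}(f)+\textstyle\sum_k n_k\,\mathrm{weight}(\gamma_k),$$

where $x$, $y$ and $\prec$ are given by the last state of $f$.

Let $V(v,w)$ be the set of elements whose inequality fails. Since the weights of the $\gamma_k$ are positive, this set is finite and downward closed. By Lemma 2.1,

$$w\in Z_\pi^U(v)\iff V(v,w)\cap \mathrm{Out}(\pi)=\emptyset .$$

**A finite basis.** Call a finite set $M\subseteq\Omega$ *admissible* if every finite downward-closed set disjoint from $M$ is disjoint from $\mathrm{Out}(\pi)$ for some $\pi\in S$. Call a finite family $(M_j)$ *covering* if for every $\pi\in S$ some $M_j$ is contained in ${\uparrow}\mathrm{Out}(\pi)$. Neither notion involves $v$.

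Suppose that $(M_j)$ is a covering family of admissible sets. Then a finite downward-closed set avoids some $\mathrm{Out}(\pi)$ iff it avoids some $M_j$. So the required formula says that, for some $j$, all inequalities of $M_j$ hold. It remains to find such a family.

**Existence.** Let $\mathcal U$ be the closure of $\{{\uparrow}\mathrm{Out}(\pi):\pi\in S\}$ in the compact product space $\{0,1\}^\Omega$. Every $J\in\mathcal U$ is upward closed, so by Dickson's lemma it has a finite set $M_J$ of minimal elements.

The set $M_J$ is admissible. Indeed, a finite downward-closed $V$ that avoids $M_J$ avoids $J$, and some ${\uparrow}\mathrm{Out}(\pi)$ agrees with $J$ on $V$. The open sets $\{J':M_J\subseteq J'\}$ cover $\mathcal U$, and a finite subcover gives a covering family.

**Effectiveness.** For each $\omega\in\Omega$, the paths $\pi$ with $\omega\in{\uparrow}\mathrm{Out}(\pi)$ form a computable regular set, since it suffices to count up to the coordinates of $\omega$. Hence covering is decidable.

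For admissibility, consider the sets $V_N=\{(f,\mathbf n)\notin{\uparrow}M:\sum_k n_k\le N\}$. They are finite and downward closed, and every finite downward-closed set avoiding $M$ lies in one of them. So $M$ fails to be admissible iff, for some $N$, every $\pi\in S$ has an outcome in $V_N$.

Restrict the erasing automaton to outcomes outside ${\uparrow}M$, again by counting up to a threshold, and charge $1$ for each increment. Then $M$ fails to be admissible iff this automaton accepts all of $S$ and is limited. Both conditions are decidable.

We can therefore enumerate finite families until we meet a covering family of admissible sets. ∎

### 4.3. Paths That Hit a Test

A *scale* consists of a polyhedron $D$, terms $u$ and $H$ that are positive on $D$, an integer $\rho\ge1$, and a partition of the bounds into two kinds:

- a *short* bound equals $ku$ on $D$, for a fixed integer $k$;
- a *long* bound $\tau$ satisfies $|\tau|\ge H/\rho$ on $D$.

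A clock is *long* if it is compared with a long bound, and an arc is *long* if it comes from one. Since $D$ is convex, clock-free atoms have a constant truth value on $D$.

We use the following theorem [CJ99, FQSW20]: the binary reachability relation of a timed automaton with integer constants is effectively definable in mixed linear arithmetic. By adding a clock, we may also record the duration.

**Lemma 4.4.** *On a scale, the relation "there is a run of duration $d\le H$ from $(\ell,w)$ to $(\ell',w')$" is $u$-definable. So is the corresponding relation for runs of any duration that reset no long clock.*

*Proof.* The *type* of $w$ lists the signs of $w(x)-\tau$ for all long clocks $x$ and long bounds $\tau$. Consider a sequence of delays and edges that starts in $w$ and lasts $d$. Call it *calm* if $w$ and $w+d$ have the same type, and every long clock $x$ that it resets satisfies $w(x)+d<H/\rho$.

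Along a calm sequence the type is constant. Fix this type and the set of long clocks that may be reset. Replace the atoms with long bounds by their truth values, delete the edges that reset other long clocks, and measure time in units of $u$. The result is a timed automaton with integer constants. So the relation given by calm sequences is $u$-definable.

It remains to split each run under consideration into a computably bounded number of calm sequences, single delays and single edges. Cut a run of duration at most $H$ into at most $2\rho$ pieces of duration at most $H/(2\rho)$. In each piece, isolate the first reset of each long clock. In each remaining portion, a long clock is of one of two kinds. Either it is not reset, or it was reset earlier in the piece and so satisfies $w(x)+d<H/\rho$ on every part of the portion.

The long clocks that are not reset meet a long bound at boundedly many instants. Group the edges of the portion according to whether they occur at one of these instants or in one of the open intervals that the instants delimit. Each group, from its first edge to its last, is calm, and consecutive groups are separated by single delays.

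A run that resets no long clock needs only this last grouping. ∎

A *cap* for a clock $x$ is a positive term $B_x$ that exceeds the absolute value of every bound compared with $x$. Whether $w$ passes a test depends only on the values $\min(w(x),B_x)$.

**Proposition 4.5.** *Take a scale and caps valid on $D$. Suppose that for each clock $x$, either $B_x\le H$ on $D$, or no clock other than $x$ is long. Then every set $\mathrm{Hit}(S,Y)$ is $u$-definable on $D$.*

*Proof.* Take a deterministic finite automaton whose state after a path determines the last location and membership in $R$ and in $S$. For a state $s$ reached by a path of $R$, let $S_s\subseteq R$ be the set of paths leading to $s$.

Let $U_s$ be the set of clocks $y$ such that some continuation $\theta$ with $S_s\theta\subseteq R$ tests $y$ against an upper bound before resetting it. Every $v\in K$ is $(S_s,U_s)$-bounded, because all paths of $S_s\theta$ are feasible. Let $\varphi_s$ be the formula of Theorem 4.3.

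Call a run *saturating* if its duration exceeds $B_x$ for every clock $x$ that it does not reset. We claim that $v\in K\cap D$ lies in $\mathrm{Hit}(S,Y)$ iff one of the following holds.

- (a) A non-saturating run from the initial configuration follows a path of $S$ and ends in $Y$.
- (b) For some $s$ and some $w$ with $\varphi_s(v,w)$, a saturating run from $w$ follows a continuation $\theta$ with $S_s\theta\subseteq S$ and ends in $Y$. Moreover, this run is no longer saturating when its first step is removed.

Take a run witnessing $v\in\mathrm{Hit}(S,Y)$. If it is not saturating, (a) holds. Otherwise its shortest saturating suffix witnesses (b).

Conversely, (a) is clearly sufficient, so assume (b). Some run along a path $\sigma\in S_s$ ends in a valuation $w'\ge w$ that agrees with $w$ on $U_s$. Continue it along $\theta$ with the given delays. This is possible because, until they are reset, the clocks outside $U_s$ meet only lower bounds. The two final valuations differ only on clocks that $\theta$ does not reset, and these exceed their caps in both. So the run along $\sigma\theta$ ends in $Y$. This proves the claim.

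By hypothesis, a non-saturating run lasts at most $H$ or resets no long clock. Apply Lemma 4.4 to the product of the PTA with the finite automaton, also recording which clocks have been reset. The remaining conditions in (a) and (b), including the first step in (b), are linear. ∎

### 4.4. Paths That Miss a Test

This subsection is needed only for maximal runs. We add a clock $x_*$ that is never tested and is reset at one chosen position $j$, so that $r(x_*)=j$.

A *certificate* consists of a path $\pi\in S$, a position $j$, and, for some ordered pairs $(x,y)$ in $X_0\cup\{x_*\}$, one chain from $r(x)$ to $r(y)$. Let $W$ be the set of clock valuations that satisfy the inequalities of these chains, and also $w(x)\ge w(y)$ whenever $r(x)\le r(y)$. The certificate is *valid* at $v$ if no element of $W$ passes $Y$. Every run along $\pi$ ends in $W$, so a valuation of $K$ with a valid certificate lies in $\mathrm{Miss}(S,Y)$.

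As in Lemma 2.2, certificates are described by the accepting computations of a finite automaton $\mathcal C$ whose transitions carry one weight for each pair. The last state determines the order of the positions $r(x)$, the pairs that have a chain, and the strictness of each chain. Let $Q$ be the number of states.

**Lemma 4.6.**

1. *Erasing a cycle of $\mathcal C$ whose weights are all nonnegative at $v$ preserves validity at $v$.*
2. *Let $v\in K$. If all chains of a certificate have their endpoints at positions at least $m$, then every cycle of $\mathcal C$ traversed before $e_m$ has nonnegative weights.*
3. *On a scale and for fixed $N$, the set of valuations having a valid certificate with at most $N$ long arcs is $u$-definable.*

*Proof.* (1) The last state is unchanged and no weight increases, so $W$ can only shrink.

(2) Repeating the cycle gives paths of $S$ with the same suffix $e_m\cdots e_n$. They are feasible because $v\in K$. In a truncated run along any of them, the endpoints of a chain are at most $(n-m)B$ apart in time. The weights of the chains are thus bounded below, independently of the number of repetitions.

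(3) Fix the last state and the number of long arcs of each weight in each chain. There are finitely many choices. For each choice, the total weights of the other arcs, divided by $u$, form a vector of integers. By Parikh's theorem this vector ranges over a computable semilinear set. Validity is a formula of real linear arithmetic in $v$ and the weights. ∎

## 5. Decidability Results for Subclasses of Deterministic PTA

### 5.1. PTA with Explicit Deadlines

**Definition 5.1.** Let $U_\ell$ be the set of clocks bounded from above in $I(\ell)$. A PTA has *explicit deadlines* if, for every edge leaving a location $\ell$, each clock bounded from above in its full guard belongs to $U_\ell$. It has *bounded clocks* if every clock occurring in that full guard belongs to $U_\ell$.

**Theorem 5.2.** *For a deterministic PTA with explicit deadlines, $[v_0]_{\rm fin}$ is a computable finite union of polyhedra. If the PTA has bounded clocks, so is $[v_0]_{\max}$. In these cases the corresponding preservation problem and its robust version are decidable.*

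*Proof.* We treat the sets of Lemma 4.2. Let $S$ consist of paths ending in $\ell$. Because of the invariant of $\ell$, every $v\in K$ is $(S,U_\ell)$-bounded. Let $\varphi$ be the formula of Theorem 4.3.

With explicit deadlines, an edge test remains true when clocks outside $U_\ell$ increase. With bounded clocks, the deadlock test does not depend on those clocks. In both cases

$$\mathrm{Hit}(S,Y)=\{v\in K:\exists w\ (\varphi(v,w)\wedge Y(v,w))\}.$$

Now assume bounded clocks, and let $\pi$ witness $v\in\mathrm{Miss}(S,Y)$. For each pair in $U_\ell\cup\{x_0\}$, choose a chain with the strongest inequality, if a chain exists. By Lemma 2.1 this certificate, with $j=0$, is valid.

On all paths of $S$, the weights of chains for these pairs have a common lower bound. By pumping, every cycle in the computation of $\mathcal C$ has nonnegative weights. By Lemma 4.6(1), some valid certificate therefore has length less than $Q$. There are finitely many such certificates, and validity of each is expressible in real linear arithmetic.

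The class is thus a computable finite union of polyhedra. The robust problem has a positive answer iff $v_0$ lies in the closure of one of these polyhedra that contains a point other than $v_0$. ∎

Consider now time Petri nets with the usual strong single-server semantics, where the finite endpoints of the firing intervals are terms with integer coefficients. A valuation is *well formed* if all intervals are nonempty and contained in $[0,\infty)$.

**Corollary 5.3.** *Given a parametric time Petri net and a well-formed valuation $v_0$ under which it is bounded, the well-formed valuations with the same firing sequences as $v_0$ form a computable finite union of polyhedra.*

*Proof.* Compute the finitely many markings reachable under $v_0$. Use them as locations, with one clock per transition. The invariant of a marking consists of the finite upper endpoints of its enabled transitions. Each enabled transition gives an edge, labelled by that transition and guarded by its lower endpoint, which resets the clocks of the newly enabled transitions. Edges towards any other marking go to a sink without invariant.

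This PTA is deterministic. It has explicit deadlines, because a transition that is enabled but not newly enabled was already enabled before.

Its finite words are determined by the firing sequences of the net. Conversely, a valuation in $[v_0]_{\rm fin}$ never reaches the sink, so its finite words are exactly its firing sequences. Apply Theorem 5.2. ∎

Each endpoint may be a separate parameter, and the net may be unbounded under other valuations.

### 5.2. 1-Parameter PTA

**Theorem 5.4.** *For a deterministic PTA with one parameter, $[v_0]_{\rm fin}$ and $[v_0]_{\max}$ are computable. Each is a finite union of points and of sets*

$$\{s: s\in\Lambda\cap\mathbb Q\},\qquad \{r+1/s: s\in\Lambda\cap\mathbb Q\},\qquad \{r-1/s: s\in\Lambda\cap\mathbb Q\},$$

*where $r$ is rational and $\Lambda\subseteq(0,\infty)$ is definable in mixed linear arithmetic. Language and trace preservation are decidable for a rational or an integer parameter, and their robust versions are decidable for a rational parameter.*

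*Proof.* **Covering by scales.** Cut $[0,\infty)$ at $0$, at $v_0(p)$, and at the nonnegative roots of the non-constant bounds. Each cut point is checked directly on its region automaton. Let $r_{\max}$ be the last cut point. Cut also at $r_{\max}+1$, and halfway between consecutive cut points.

Each bounded piece is now a half-open interval whose excluded endpoint is one of the original cut points $r$. Put $u=|p-r|$. A bound that vanishes at $r$ is an integer multiple of $u$, and is short. The other bounds do not vanish on the closure of the piece. Choose a positive constant $H$ exceeding every $|\tau|$ there; the other bounds are then long for a computable $\rho$.

On $[r_{\max}+1,\infty)$, put $u=1$ and $H=\beta p$, with $\beta$ large enough that $H$ exceeds every $|\tau|$. Constant bounds are short. For a non-constant bound, $|\tau|/H$ is positive and has a positive limit, so the bound is long for a computable $\rho$.

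In every piece, $H$ is a cap for all clocks. By Proposition 4.5, the Hit sets are $u$-definable. For the Miss sets, by Lemma 4.6(3), it suffices to find valid certificates with a computable bound on the number of long arcs.

**A valid certificate.** Let $\pi$ witness $v\in\mathrm{Miss}(S,Y)$. Let $j$ be the last position such that $t_n-t_j>H$ in every run along $\pi$, or $j=0$ if there is none. Let $O=\{x\in X_0\cup\{x_*\}:r(x)\ge j\}$. For each pair in $O$, select a chain with the strongest inequality, provided that one exists and has weight at most $H$.

To check validity, take $w\in W$. Put $U=\{y\in O:w(y)<H\}$ and $\hat w=\min(w,H)$ on $O$. Let $x\in O$ and $y\in U$, and consider any chain from $r(x)$ to $r(y)$. If its weight exceeds $H$, then $\hat w$ satisfies its inequality trivially. Otherwise $\hat w$ satisfies it because $w$ does and $\hat w(x)-\hat w(y)\le w(x)-w(y)$.

By Lemma 2.1, some run along $\pi$ ends in a valuation $w'$ with $\min(w',H)=\min(w,H)$ on $O$. If some clock $x$ lies outside $O$, then $j\ge1$ and $w'(x_*)>H$. Hence $w(x_*)\ge H$, and both $w(x)$ and $w'(x)$ are at least $H$. So $w$ and $w'$ pass the same tests, and $w$ does not pass $Y$.

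**Counting long arcs.** By the choice of $j$ and by truncation, some run along $\pi$ has $t_n-t_j\le2H$. In this run, define the *slack* of an arc $a\to b$ as its weight minus $t_b-t_a$. Slacks are nonnegative, and along a selected chain they sum to at most $H+2H$. So at most $6\rho$ arcs of the chain have slack at least $H/(2\rho)$.

Consider any other long arc of the chain, created at a position $k>j$ by an atom on a clock $x$. Its weight has absolute value at least $H/\rho$, so $x$ exceeds $H/(2\rho)$ when $e_k$ is taken. One endpoint of the arc is $r_{k-1}(x)$.

For a given $x$, at most one such endpoint precedes $j$. The others start non-overlapping time intervals of length more than $H/(2\rho)$ inside $[t_j,t_n]$, so there are at most $4\rho$ of them. A chain has at most two arcs at each vertex. Each selected chain thus has at most

$$6\rho+2|X|(4\rho+1)$$

long arcs created after position $j$.

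By Lemma 4.6(1) and (2), we may erase cycles before $e_j$ until $j\le Q$. This does not change the weights of the arcs selected after $j$, and it bounds the number of arcs created up to $j$. So the Miss sets are $u$-definable.

**Conclusion.** By Lemmas 4.1 and 4.2, both classes are $u$-definable on each piece. On the unbounded piece the formula speaks of $s=p$. On a bounded piece it speaks of $s=1/u$, since $p/u=rs\pm1$. This gives the stated form.

It is then decidable whether the class has a rational point other than $v_0$. The same holds for integer points, since the bounded pieces contain finitely many integers. The robust problem asks whether, on one of the pieces adjacent to $v_0(p)$, the set $\Lambda$ contains all sufficiently large $s$. ∎

**Example 5.5.** Finite unions of intervals do not suffice. Take a loop with guard $y=1$, resetting $y$, and an exit with guard $y=0\wedge z=p$. Then $[1/2]_{\rm fin}$ consists of the non-integer valuations. If the guards are instead $y=p$ and $y=0\wedge z=1$, then $[2]_{\rm fin}$ is the complement of $\{1/n:n\ge1\}$.

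### 5.3. PTA with One Parametric Clock

**Theorem 5.6.** *For a deterministic PTA with one parametric clock, and any number of other clocks and parameters, the integer points of $[v_0]_{\rm fin}$ and of $[v_0]_{\max}$ form computable semilinear sets. Hence language and trace preservation are decidable for integer parameters.*

*Proof.* Let $\hat x$ be the parametric clock, and let the positive integer $C$ exceed the absolute value of every constant bound. Cover the integer valuations by finitely many polyhedra, by deciding for each non-constant bound whether it is $0$, at least $1$, or at most $-1$.

Each polyhedron carries a scale with $u=1$ and $H=\rho=C$, in which the constant and the vanishing bounds are short. Only $\hat x$ can be long. Give the other clocks the cap $C$, and give $\hat x$ a large multiple of $1+\sum_{p\in P} p$ as its cap. Proposition 4.5 then handles the Hit sets.

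Let $\pi$ witness $v\in\mathrm{Miss}(S,Y)$ for an integer valuation $v$. Let $j$ be the last position such that $t_n-t_j>C$ in every run along $\pi$, or $0$ if there is none. Let $O$ consist of $\hat x$ and all $x\in X_0\cup\{x_*\}$ with $r(x)\ge j$. For each pair in $O$, select a chain with the strongest inequality, if one exists.

By Lemma 2.1, each $w\in W$ agrees on $O$ with the final valuation of some run along $\pi$. Any clock outside $O$ is non-parametric and exceeds $C$ in both valuations. So the certificate is valid.

Let $a=r(\hat x)$. Every long arc of a chain created after position $a$ has $a$ as an endpoint, so each chain has at most two of them. It remains to shorten the prefix before $e_a$ to a bounded length. Lemma 4.6(1) and (2) do this for the part before position $\min(j,a)$.

Suppose that $j<a$. Some run has $t_n-t_{j+1}\le C$. Since $v$ is an integer valuation, an arc of negative weight created at a position $k>j$ comes from a clock $x$ whose value is at least $1$. That arc has $r_{k-1}(x)$ as an endpoint, and each clock gives at most $C+1$ such endpoints. So each chain has at most $2|X|(C+1)$ negative arcs created after $j$.

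Between the positions that create these arcs, every cycle of $\mathcal C$ has nonnegative weights. Erasing those that lie between $e_j$ and $e_a$ bounds $a$.

Lemma 4.6(3) now describes the integer points of the Miss sets. By Lemmas 4.1 and 4.2, the integer points of both classes are definable in mixed linear arithmetic, hence semilinear. ∎

## 6. Conclusion and Perspectives

Table 1 summarizes the results. They hold for both definitions of the language, except where the table says otherwise.

| Deterministic PTA | Integer parameters | Rational parameters |
|---|---|---|
| One parameter | decidable (Th. 5.4) | decidable (Th. 5.4) |
| Two parameters, four clocks | *undecidable* (Th. 3.1) | *undecidable* (Th. 3.1) |
| One parametric clock, other clocks allowed | decidable (Th. 5.6) | *undecidable* (Th. 3.3) |
| Two clocks | *undecidable* (Th. 3.3) | *undecidable* (Th. 3.3) |
| Bounded clocks | decidable (Th. 5.2) | decidable (Th. 5.2) |
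| Explicit deadlines, finite words | decidable (Th. 5.2) | decidable (Th. 5.2) |

*Table 1. Language and trace preservation. Quantities that are not mentioned are unrestricted.*

**Future Works.** The search in Theorem 4.3 terminates by compactness, so we obtain no complexity bound. A direct construction of the finite basis would be a first step towards an implementation. We also leave open the preservation problem with two parameters and two or three clocks, and the robust problem with two parameters, which lies between Theorem 5.4 and Corollary 3.2.
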